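# On polytomous multidimensional item response theory – how many abilities can a unimodal item depend on?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Antal proved that a dichotomous item which is monotonic along every line of the ability space depends on a single linear combination of the abilities. We determine, up to a constant factor, how far this theorem extends to items with $K$ categories whose category probabilities are continuous and unimodal along every line. Such an item depends on at most $K\ln K$ linear combinations. If the probabilities are all real analytic, or all log-concave, the sharp bound is $K-1$. Smoothness does not give a linear bound: for every $K\ge2$ we construct an infinitely differentiable unimodal item that needs at least $\frac1{12}K\log_2K$ linear combinations.

**AMS subject classifications:** Primary 62P15; secondary 26B25, 52A20.

**Keywords and phrases:** polytomous items, quasiconcave functions, partitions of unity.

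## 1. Introduction

A shape constraint on an item can limit the number of abilities on which it depends. Antal [2] showed that if the probability of a correct response is smooth and monotonic along every line of the ability space, then the item is a trivial extension of a unidimensional one. In a note at the end of his Section 3.3 he proposed a polytomous version and left its study open. Along every line, the category probabilities should form the response curves of some unidimensional polytomous model.

We take up this proposal without fixing a parametric family. The standard unidimensional models have unimodal category curves, so we require unimodality along every line. For two categories this is exactly Antal's monotonicity. We call the number of linear combinations of abilities on which an item depends its *rank*.

An item with $K$ categories has $K-1$ free probabilities, so the natural guess is that its rank is at most $K-1$. We prove this for real analytic items and for log-concave items. For smooth items, the setting of [2], the guess fails, and so does every bound linear in $K$. Let $\rho(K)$ be the largest rank of a unimodal item with $K\ge2$ categories, among either continuous or $C^\infty$ items. Our main result is

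$$\tfrac1{12}K\log_2K\;\le\;\rho(K)\;\le\;K\Big(\tfrac12+\tfrac13+\dots+\tfrac1K\Big)\;\le\;K\ln K. \tag{1}$$

For $K=2$ the upper bound is Antal's theorem.

We know of no earlier rank bound for $K\ge3$ under a shape assumption alone. Polytomous models are classified in [12], and the likelihood geometry of a large family with linear thresholds is studied in [10]. On the geometric side, León and Ziegler [5] study partitions of space into $K$ convex regions and note that each region has at most $K-1$ facets. Keller and Perles [4] study complements of finite unions of convex sets. Both papers concern finitely many sets, whereas each of our categories carries a nested family of convex sets, and the directions of invariance may change from level to level.

Our upper bound uses two classical ideas. One is the matching argument behind Tarsi's lemma on unsatisfiable formulas [1], which we adapt to convex sets by means of Rado's theorem [8]. The other is the count of records in a random order [9].

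Section 2 recalls the unidimensional models. Section 3 gives the definitions, proves the upper bounds, and then builds the examples, first adding two dimensions and then many.

## 2. Unidimensional Polytomous Models

A unidimensional item with $K$ categories is given by probabilities $p_1(\theta),\dots,p_K(\theta)$, $\theta\in\mathbb R$, with sum one. In the nominal model [3], which includes the generalized partial credit model [6],

$$p_k(\theta)=\frac{e^{a_k\theta+c_k}}{\sum_{j=1}^K e^{a_j\theta+c_j}}. \tag{2}$$

In the graded response model [11], $p_k(\theta)$ is the probability that $\theta$ plus a logistic or normal error falls into the $k$th of $K$ consecutive intervals.

In these models every $p_k$ is log-concave. In particular it is *unimodal*: nondecreasing up to some point and nonincreasing after it. We allow this point to be $\pm\infty$, and we allow intervals of constancy. Both $p_1$ and $1-p_1$ are unimodal if and only if $p_1$ is monotonic.

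## 3. Multidimensional Polytomous Models

### 3.1. Basic Models

Two models will serve as building material. The first is the nominal model on $\mathbb R^{K-1}$,

$$s_k(\theta)=\frac{e^{\theta_k}}{\sum_{j=1}^Ke^{\theta_j}},\qquad k=1,\dots,K,\quad \theta_K:=0. \tag{3}$$

The map $s=(s_1,\dots,s_K)$ is injective, and each $\log s_k$ has a negative definite Hessian everywhere.

The second is a product of increasing functions of single abilities, as in Whitely's model [13], called dimension-wise independent in [2]. We shall use such products with a link function that reaches $0$ and $1$ at finite arguments.

### 3.2. Definition of Unimodal Items

All vector spaces are real and finite dimensional. A function $f$ is *quasiconcave* if every set $\{f\ge c\}$ is convex. For continuous $f$ this is equivalent to unimodality along every line, and the sets $\{f>c\}$ are then open and convex.

**Definition 1** *A* unimodal item *with $K$ categories on a vector space $V$ is a continuous map $p=(p_1,\dots,p_K):V\to[0,1]^K$ such that $\sum_kp_k=1$ and every $p_k$ is quasiconcave.*

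No order of the categories is assumed.

**Definition 2** *For a map $f$ defined on $V$, let*

$$N(f)=\{v\in V\mid f(x+\lambda v)=f(x)\text{ for all }x\in V,\ \lambda\in\mathbb R\}.$$

*The* rank *of $f$ is the codimension of the subspace $N(f)$.*

An item $p$ factors through the projection $V\to V/N(p)$, and through no linear map of smaller rank. In the language of [2], the rank is the least dimension of a model of which $p$ is a trivial extension. The item (3) is unimodal and has rank $K-1$.

### 3.3. Upper Bounds on the Rank

#### 3.3.1. Level Sets and Coverings

Throughout Section 3.3, $W$ denotes a linear subspace of $V$.

**Lemma 1** *Let $f:V\to\mathbb R$ be continuous and quasiconcave.*

*(a) If $f\ge c$ on $w+W$ and $f(y)<c$, then $f$ is constant on $y+W$.*

*(b) There is a point $x$ such that, for every $W$, the inequality $f\ge f(x)$ on $x+W$ implies $W\subset N(f)$.*

We call a point with the property in (b) an *anchor* of $f$.

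*Proof:* A closed convex set that contains $w+W$ is invariant under translation by $W$. Indeed, if $y$ is in the set and $v\in W$, then $y+v$ is the limit of $(1-t)y+t(w+v/t)$ as $t\downarrow0$. Under the hypothesis of (a), all sets $\{f\ge c'\}$ with $c'\le c$ are therefore invariant under $W$. Hence so is the function $\min(f,c)$, which gives (a).

Let $L(y)$ be the largest subspace leaving $\{f\ge f(y)\}$ invariant. By the same observation, $f(x)\ge f(y)$ implies $L(x)\subset L(y)$. These subspaces thus form a chain, and we choose $x$ so that $L(x)$ is the smallest. If $f\ge f(x)$ on $x+W$, then $W\subset L(x)\subset L(y)$ for every $y$. So $f(y+v)\ge f(y)$ for all $y\in V$ and $v\in W$. Replacing $(y,v)$ by $(y+v,-v)$ gives equality. ∎

We use Rado's theorem [8] in the following form. If $B_1,\dots,B_n$ are subsets of a vector space, and for every $m$ any $m$ of them together span a subspace of dimension at least $m$, then there are linearly independent vectors $u_1\in B_1,\dots,u_n\in B_n$.

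**Lemma 2** *Let $\mathcal G$ be a finite family of nonempty open convex subsets of $V$. There is a subspace $W$ of codimension at most $|\mathcal G|$ with the following property. Suppose that $C$ is closed and convex, $x\in C$, and $x+W$ is covered by $C$ together with those members of $\mathcal G$ that do not contain $x$. Then $x+W\subset C$.*

*Proof:* For $G\in\mathcal G$, let $B_G\subset V^*$ be the set of linear forms bounded above on $G$. For $\mathcal S\subset\mathcal G$, let $U_{\mathcal S}$ be the span of the sets $B_G$ with $G\in\mathcal S$. Choose $\mathcal S$ maximal under inclusion subject to $\dim U_{\mathcal S}\le|\mathcal S|$; the empty family satisfies this condition. Let $W$ be the common kernel of $U_{\mathcal S}$. Its codimension is at most $|\mathcal G|$.

Let $C$ and $x$ be as in the statement. If $G\in\mathcal S$ does not contain $x$, there is a form $u$ with $u<u(x)$ on $G$. This form lies in $B_G$, so it vanishes on $W$, and $G$ misses $x+W$. Therefore $x+W$ is covered by $C$ and the members of $\mathcal G\setminus\mathcal S$.

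Suppose that some point of $x+W$ is outside $C$. Separating it strictly from $C$ gives a form $u_0$ that is bounded above on $C$. Since $x\in C$, this form does not vanish on $W$. By maximality, every nonempty $\mathcal T\subset\mathcal G\setminus\mathcal S$ satisfies

$$\dim U_{\mathcal S\cup\mathcal T}\ge|\mathcal S|+|\mathcal T|+1 .$$

Hence the sets $B_G$, $G\in\mathcal T$, span at least $|\mathcal T|$ dimensions modulo $U_{\mathcal S}+\mathbb Ru_0$. Rado's theorem gives forms $u_G\in B_G$, $G\in\mathcal G\setminus\mathcal S$, that are independent modulo this subspace.

The restrictions of $u_0$ and of these $u_G$ to $W$ are then linearly independent, so they all take the value $1$ at some $v\in W$. For large $\lambda$, the point $x+\lambda v$ lies neither in $C$ nor in any member of $\mathcal G\setminus\mathcal S$. This is a contradiction. ∎

#### 3.3.2. Records

Let $p$ be a unimodal item, and choose an anchor $x_k$ of each $p_k$. Call a pair $(m,j)$ with $1\le m<j\le K$ a *record* if

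$$p_j(x_m)>p_j(x_l)\quad\text{for all }l<m.$$

In particular, every pair $(1,j)$ is a record.

**Lemma 3** *The rank of $p$ is at most the number of records.*

*Proof:* Let $\mathcal G$ consist of the nonempty sets $\{p_j>p_j(x_m)\}$ for which $(m,j)$ is a record. Take $W$ from Lemma 2. We prove the following two statements by induction on $m$:

- (A$_m$) $W\subset N(p_m)$;
- (B$_m$) $p$ is constant on $x_m+W$.

The statements (A$_1$), …, (A$_K$) give the lemma.

Assume both statements for all indices below $m$. Let $E$ be the set of points of $x_m+W$ that remain after removing all members of $\mathcal G$ not containing $x_m$. We claim that

$$p_j\le p_j(x_m)\ \text{ on }E\qquad\text{for every }j\ne m. \tag{4}$$

There are three cases.

1. If $j<m$, then (4) follows from (A$_j$).
2. If $j>m$ and $p_j(x_m)<p_j(x_l)$ for some $l<m$, then (B$_l$) and Lemma 1(a) show that $p_j$ is constant on $x_m+W$.
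3. Otherwise $j>m$ and $p_j(x_m)=\max_{l\le m}p_j(x_l)$. The first $l$ attaining this maximum gives a record $(l,j)$. So $\{p_j>p_j(x_m)\}$ is either empty or a member of $\mathcal G$ not containing $x_m$, and it misses $E$.

Since the probabilities sum to one, (4) shows that $E$ is contained in the closed convex set $C=\{p_m\ge p_m(x_m)\}$. Lemma 2 gives $x_m+W\subset C$. As $x_m$ is an anchor, (A$_m$) follows.

Now (4) holds for $j=m$ as well, so $p=p(x_m)$ on $E$. The set

$$\{p=p(x_m)\}=\bigcap_{j}\{p_j\ge p_j(x_m)\}$$

is closed and convex. A second application of Lemma 2 gives (B$_m$). ∎

We are free to renumber the categories, and a random numbering has few records.

**Theorem 1** *Every unimodal item with $K\ge2$ categories has rank at most $K\sum_{i=2}^K\frac1i$, and hence at most $K\ln K$.*

*Proof:* Fix the anchors and order the categories uniformly at random. For a fixed category $j$, list the other $K-1$ categories $m$ by nonincreasing value of $p_j(x_m)$, breaking ties in a fixed way. The $i$th category on this list can form a record with $j$ only if, in the random order, it precedes both $j$ and the $i-1$ categories listed ahead of it. This has probability $1/(i+1)$.

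The expected number of records is thus at most $K\sum_{i=1}^{K-1}1/(i+1)$. Apply Lemma 3 to an order with no more records than this. ∎

For $K=2$ and $K=3$ the theorem gives rank at most $K-1$. The same bound holds whenever the categories have a common anchor.

**Theorem 2** *Let $p$ be a unimodal item with $K$ categories. If all $p_k$ are real analytic, or all $p_k$ are log-concave, then $p$ has rank at most $K-1$. The item (3) attains the bound in both classes.*

*Proof:* Suppose first that $p$ is analytic. For nonconstant $p_k$, the closed set $\{p_k=\inf p_k\}$ has empty interior. Choose $x$ outside all these sets. If $p_k$ is nonconstant and $p_k\ge p_k(x)$ on $x+W$, then by Lemma 1(a) the derivatives of $p_k$ along $W$ vanish on the nonempty open set $\{p_k<p_k(x)\}$. By analyticity they vanish everywhere. So $x$ is an anchor of every $p_k$, trivially including the constant ones. With $x_1=\dots=x_K=x$, the only records are the $K-1$ pairs $(1,j)$, and Lemma 3 applies.

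If the $p_k$ are log-concave, convolve them with a nondegenerate Gaussian density. The new functions are analytic and sum to one. They are log-concave by Prékopa's theorem that convolution preserves log-concavity [7]. Gaussian convolution commutes with translations and is injective on bounded continuous functions, so it does not change $N(p)$. The analytic case now applies. ∎

### 3.4. Smooth Items of Large Rank

A category that attains its maximum on an open set can be used a second time. On this plateau we may place a small quasiconcave bump that depends on new abilities, and the category stays quasiconcave. Several categories with a common plateau can therefore carry a whole new item.

The added probability has to be taken from other categories, which must be strictly log-concave there in order to keep their shape. We shall arrange four classes of categories, each class with a common plateau, that do this for one another.

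#### 3.4.1. Bricks

A *brick* on a nonzero vector space $X$ is a $C^\infty$ log-concave function $b:X\to[0,\infty)$. We say that $b$ is

- *saturated* at $x$ if it is constant and positive near $x$;
- *curved* at $x$ if $b(x)>0$ and the Hessian of $\log b$ at $x$ is negative definite.

By log-concavity, a brick attains its maximum at every point where it is saturated. We write $C_c^\infty(\Omega)$ for the smooth functions on the whole space whose support is a compact subset of $\Omega$.

**Lemma 4** *Let $b_1,\dots,b_n$ be bricks, let $R$ be the open set where at least one of them is curved, and let $h\in C_c^\infty(R)$. For all small $\varepsilon>0$ there are bricks $b_1',\dots,b_n'$ such that*

$$\sum_ib_i'=\sum_ib_i-\varepsilon h,$$

*and $b_i'=b_i$ on every open set on which $b_i$ is constant.*

*Proof:* Using a partition of unity, write $h=\sum_ih_i$, where $h_i$ is smooth and has compact support in the set where $b_i$ is curved. Put $b_i'=b_i-\varepsilon h_i$. For small $\varepsilon$, on the compact support of $h_i$ the function $b_i'$ is positive and $\log b_i'$ has negative definite Hessian. Off that support $b_i'=b_i$.

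So $b_i'$ is positive on the same convex set as $b_i$, vanishes elsewhere, and has a concave logarithm. The last assertion holds because $b_i$ is curved at no point of an open set on which it is constant. ∎

Let $g$ be the probability density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$ and zero elsewhere. Let $\sigma$ be its distribution function. Then $\sigma$ is smooth, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and satisfies $\sigma(u)+\sigma(-u)=1$. Since $g'/g$ is strictly decreasing on $(-1,1)$,

$$\frac{g'(u)}{g(u)}\,\sigma(u)<\int_{-1}^ug'(t)\,dt=g(u)\qquad(|u|<1).$$

This says that $(\log\sigma)''<0$ on $(-1,1)$.

For finitely many affine functions $\ell_i$ on $X$, the product

$$\prod_i\sigma(\ell_i(x)) \tag{5}$$

is therefore a brick. It is saturated at $x$ if all $\ell_i(x)>1$. It is curved at $x$ if all $\ell_i(x)>-1$ and the linear parts of those $\ell_i$ with $|\ell_i(x)|<1$ span $X^*$.

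Products (5) also provide cutoffs. Let $\Delta$ be a nonempty compact convex subset of an open set $\Omega$. Choose a compact polytope in $\Omega$ that contains $\Delta$ in its interior. Write it as $\bigcap_i\{\ell_i\ge-1\}$, with the $\ell_i$ steep enough to exceed $1$ on $\Delta$. Then (5) belongs to $C_c^\infty(\Omega)$ and equals $1$ near $\Delta$. We call it a *cutoff for $\Delta$ in $\Omega$*.

#### 3.4.2. Two New Dimensions

**Definition 3** *Let $\Omega$ be an open subset of a vector space $Y$, and let $m\ge1$. A* tower of height $m$ over $\Omega$ *consists of four affinely independent points $x_1,\dots,x_4$ of $X=Y\oplus\mathbb R^{2m}$ and four classes of $3m$ bricks on $X$, such that*

*(i) the sum of all $12m$ bricks depends only on $y\in Y$ and, as a function of $y$, belongs to $C_c^\infty(\Omega)$;*

*(ii) every brick of class $t$ is saturated at $x_t$;*

*(iii) at every point of the convex hull of $x_1,\dots,x_4$, some brick is curved.*

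**Lemma 5** *Let $y_1,\dots,y_4\in Y$ be affinely independent, and let $\Omega$ be an open set containing their convex hull $\Delta$. There is a tower of height one over $\Omega$ whose points $x_t$ project to the points $y_t$.*

*Proof:* Read indices modulo $4$. Let $z_1,\dots,z_4\in\mathbb R^2$ be the vertices of a square in cyclic order, and put $x_t=(y_t,z_t)$. Say that a convex combination $(y,z)=\sum_s\lambda_sx_s$ is *of type $t$* if $\lambda_t=\max_s\lambda_s$. For each $t$ we construct three bricks, the first of which is curved at all points of type $t$.

*The factor in $y$.* Choose an affine function $\ell$ on $Y$ with $\ell(y_t)=0$ and $\ell(y_s)=6/5$ for $s\ne t$. At a point of type $t$ we have $\lambda_t\ge1/4$, so $0\le\ell(y)\le9/10$. Choose small affine perturbations $\ell_1,\dots,\ell_d$ of $\ell$ whose linear parts form a basis of $Y^*$. They still satisfy $\ell_i(y_s)>1$ for $s\neq t$, and $|\ell_i(y)|<1$ at all points of type $t$. With $\chi$ a cutoff for $\Delta$ in $\Omega$, put

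$$\beta_t=\chi\prod_{i=1}^d\sigma(\ell_i).$$

*The factors in $z$.* Define affine functions $\xi_t,\eta_t$ on $\mathbb R^2$ by the following values.

| | $z_t$ | $z_{t+1}$ | $z_{t+2}$ | $z_{t+3}$ |
|---|---|---|---|---|
| $5\xi_t$ | $-3$ | $9$ | $6$ | $-6$ |
| $5\eta_t$ | $3$ | $6$ | $-6$ | $-9$ |

These functions exist because in each row the two diagonals of the square have equal sums. Their linear parts are independent, since the increments along the two edges at $z_t$ are $(12,-3)$ in the first row and $(3,-12)$ in the second.

A probability vector $\lambda$ whose largest entry is $\lambda_t$ is a convex combination of uniform distributions on index sets containing $t$. In each row of the table, the average over any set of vertices containing $z_t$ lies in $[-9/2,9/2]$. Hence $|\xi_t(z)|<1$ and $|\eta_t(z)|<1$ at all points of type $t$.

*The bricks.* Consider

$$\beta_t(y)\,\sigma(\xi_t(z))\,\sigma(\eta_t(z)),\qquad \beta_t(y)\,\sigma(\xi_t(z))\,\sigma(-\eta_t(z)),\qquad \beta_t(y)\,\sigma(-\xi_t(z)). \tag{6}$$

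They have the form (5), and their sum is $\beta_t(y)$, which gives (i). By the table they are saturated at $x_{t+1}$, $x_{t+2}$ and $x_{t+3}$, respectively, and we assign them to those classes. As $t$ varies, each class receives three bricks, which gives (ii). The first brick in (6) is curved at every point of type $t$. Every point of the convex hull has a type, which gives (iii). ∎

#### 3.4.3. Many New Dimensions

Because (iii) holds on the whole convex hull, the previous step can be repeated without increasing the number of classes.

**Lemma 6** *If $\dim Y\ge3$ and $\Omega\subset Y$ is nonempty and open, there is a tower of every height $m\ge1$ over $\Omega$.*

*Proof:* For $m=1$, apply Lemma 5 to a small tetrahedron in $\Omega$.

Given a tower of height $m$ on $X$, let $R\subset X$ be the open set where one of its bricks is curved. By (iii) we may apply Lemma 5 to $X$, $R$ and the four points of the tower. This gives twelve new bricks on $X\oplus\mathbb R^2$ with sum $h\in C_c^\infty(R)$.

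Subtract $\varepsilon h$ from the old bricks by Lemma 4, and regard them as functions on $X\oplus\mathbb R^2$. Multiply the new bricks by $\varepsilon$, and merge corresponding classes. The total sum is unchanged. The old bricks of class $t$ are saturated at the new point $x_t$, since it projects to the old one. The new bricks provide (iii). ∎

Call a pair $(K,r)$ *attainable* if the following holds for every $Y$ with $\dim Y\ge3$ and every nonempty open $\Omega\subset Y$. There are nonnegative $C^\infty$ quasiconcave functions $q_1,\dots,q_K$ on $Y\oplus\mathbb R^r$ such that

$$\sum_kq_k(y,w)=h(y)\ \text{ for some }h\in C_c^\infty(\Omega),\qquad N(q_1,\dots,q_K)=\{0\}. \tag{7}$$

**Lemma 7** *(a) The pair $(K,K-1)$ is attainable for every $K\ge2$.*

*(b) Let $m\ge1$. If $(K_t,r_t)$ is attainable and $K_t\ge3m$ for $t=1,\dots,4$, then*

$$\Big(\sum_tK_t,\ \ 2m+\sum_tr_t\Big)$$

*is attainable.*

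*(c) If $(K,r)$ is attainable, there is a $C^\infty$ unimodal item with $K+4$ categories and rank $r+3$.*

*Proof:* (a) Take the log-concave functions $q_k(y,w)=\chi(y)s_k(w)$, where $\chi$ is a cutoff for a point in $\Omega$ and $s$ is given by (3). A vector in $N(q)$ leaves the compactly supported function $\chi$ invariant, so its $Y$-component is zero. Its other component is then zero because $s$ is injective.

(b) Take a tower of height $m$ over $\Omega$, on $X=Y\oplus\mathbb R^{2m}$. In class $t$, replace one brick by several equal fractions of it, so that the class consists of $K_t$ bricks $b_{t,k}$. Properties (i)–(iii) persist. Let $R$ be the set where some brick is curved. Choose an open neighborhood $\Omega_t\subset R$ of $x_t$ on which all bricks of class $t$ are constant.

Apply the attainability of $(K_t,r_t)$ to $X$ and $\Omega_t$. This gives functions $q_{t,k}$ on $X\oplus\mathbb R^{r_t}$ with sum $h_t\in C_c^\infty(\Omega_t)$. Use Lemma 4 to subtract $\varepsilon\sum_th_t$ from the bricks, obtaining bricks $b'_{t,k}$. On $X\oplus\mathbb R^{r_1}\oplus\dots\oplus\mathbb R^{r_4}$ define

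$$f_{t,k}(x,w_1,\dots,w_4)=b'_{t,k}(x)+\varepsilon\,q_{t,k}(x,w_t). \tag{8}$$

These functions are smooth and nonnegative. Their sum is the sum of the original tower, so it has the form required in (7).

To check quasiconcavity, fix $t$ and $k$. On $\Omega_t$ the brick $b'_{t,k}$ equals a positive constant $M$, which is its maximum. For $x\notin\Omega_t$ we have $q_{t,k}=0$, because $0\le q_{t,k}\le h_t$. Therefore

$$\{f_{t,k}\ge c\}=\begin{cases}\{b'_{t,k}\ge c\}, & c\le M,\\[2pt] \{\varepsilon q_{t,k}\ge c-M\}, & c>M,\end{cases}$$

and all these sets are convex.

Finally, $\varepsilon q_{t,k}=\max(f_{t,k}-M,0)$. So if $(v,v_1,\dots,v_4)\in N(f)$, then $(v,v_t)\in N(q_{t,1},\dots,q_{t,K_t})=\{0\}$ for each $t$. Hence $N(f)=\{0\}$.

(c) Take $Y=\Omega=\mathbb R^3$ in (7). The four functions (3) on $\mathbb R^3$ are bricks that are curved everywhere. Subtract $\varepsilon h$ from them by Lemma 4, and append $\varepsilon q_1,\dots,\varepsilon q_K$ as further categories. The result is a smooth unimodal item $p$ on $\mathbb R^{3+r}$ with $N(p)=\{0\}$. ∎

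One use of Lemma 7(b) gains about $K/6$ dimensions and leaves four classes of about $K/4$ categories, each ready to be used again. About $\log_4K$ rounds are possible.

**Theorem 3** *For every $K\ge2$ there is a $C^\infty$ unimodal item with $K$ categories, all with strictly positive probabilities, whose rank is at least $\frac1{12}K\log_2K$. There is also such an item with $40$ categories and rank $41$.*

*Proof:* Put $r(K)=K-1$ for $3\le K\le11$. For $K\ge12$, write $K=K_1+\dots+K_4$ with each $K_t$ equal to $\lfloor K/4\rfloor$ or $\lceil K/4\rceil$, and put

$$r(K)=2\lfloor K/12\rfloor+\sum_tr(K_t).$$

Since $K_t\ge3\lfloor K/12\rfloor\ge3$, Lemma 7(a) and (b) show that $(K,r(K))$ is attainable. We claim that

$$r(K)\ge\tfrac1{12}K\log_2(4K)+1\qquad(K\ge3). \tag{9}$$

For $K=3$ this holds because $\log_212<4$. For $4\le K\le11$, the right side is at most $K/2+1\le K-1$. For $K\ge12$, convexity gives $\sum_tK_t\log_2(4K_t)\ge K\log_2K$. By induction,

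$$r(K)\ge\Big(\frac K6-2\Big)+\frac1{12}K\log_2K+4=\frac1{12}K\log_2(4K)+2,$$

which proves (9).

Let $K\ge64$. By Lemma 7(c) there is a smooth unimodal item with $K$ categories and rank

$$r(K-4)+3\ \ge\ \tfrac1{12}(K-4)(\log_2K+1)\ \ge\ \tfrac1{12}K\log_2K.$$

Here we used $4(K-4)\ge2K$ and $K-4\ge4\log_2K$. For $2\le K<64$ the item (3) suffices, since $K-1\ge K/2\ge\frac1{12}K\log_2K$.

For the second assertion, apply Lemma 7(b) with $m=3$ to four copies of $(9,8)$. This shows that $(36,38)$ is attainable, and Lemma 7(c) gives $40$ categories and rank $41$.

In every case, replacing $p_k$ by $\frac12(p_k+1/K)$ makes the probabilities strictly positive. It preserves smoothness, unimodality and the rank. ∎

### 3.5. Interpretation of the Main Theorems

Theorems 1 and 3 prove (1). Equivalently, the least number of categories of a smooth unimodal item of rank at least $D$ has order $D/\log D$. By Theorem 2, the corresponding number for analytic items and for log-concave items is exactly $D+1$.

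No single category shows the excess. Each $p_k$ in a unimodal item has rank at most $K-1$. To see this, take an anchor $x_k$ and apply Lemma 2 to the nonempty sets $\{p_j>p_j(x_k)\}$, $j\ne k$, with $C=\{p_k\ge p_k(x_k)\}$. The rank of the item becomes large because different groups of categories depend on different abilities near their maxima.

Like the theorem of [2], these results concern exact dependence. The examples have plateaus, and their additional abilities enter through small perturbations. We make no claim that those abilities can be estimated from the item.

## 4. Conclusion

For dichotomous items, monotonicity along lines forces rank at most one, whether the item is continuous, smooth or analytic. For unimodal items with $K$ categories, regularity changes the answer. The largest rank is $K-1$ in the analytic and log-concave classes, and it has order $K\log K$ in the smooth and continuous classes. A polytomous version of Antal's theorem with a bound linear in $K$ therefore needs more than smoothness and unimodality along lines.

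Two numerical questions remain open. The leading constants in (1) differ by the factor $12\ln2\approx8.3$. The smallest $K$ for which the bound $K-1$ fails is only shown here to lie between $4$ and $40$.

## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A*, 43:196–204, 1986.

[2] T. Antal. On multidimensional item response theory – a coordinate free approach. *Electron. J. Stat.*, 1:290–306, 2007. arXiv:0707.2884.

[3] R. D. Bock. Estimating item parameters and latent ability when responses are scored in two or more nominal categories. *Psychometrika*, 37:29–51, 1972.

[4] C. Keller and M. A. Perles. Complements of finite unions of convex sets. In *Symposium on Computational Geometry (SoCG 2026)*, LIPIcs 367, article 61, 2026.

[5] E. León and G. M. Ziegler. Spaces of convex $n$-partitions. arXiv:1511.02904, 2015.

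[6] E. Muraki. A generalized partial credit model: Application of an EM algorithm. *Appl. Psychol. Meas.*, 16:159–176, 1992.

[7] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[8] R. Rado. A theorem on independence relations. *Quart. J. Math.*, 13:83–89, 1942.

[9] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 8:7–13, 1962.

[10] L. Sablica, K. Hornik and T. Rusch. The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100, 2026.

[11] F. Samejima. Estimation of latent ability using a response pattern of graded scores. *Psychometrika Monograph Supplement*, 17, 1969.

[12] G. Tutz. A taxonomy of polytomous item response models. arXiv:2010.01382, 2020.

[13] S. E. Whitely. Multicomponent latent trait models for ability tests. *Psychometrika*, 45:479–494, 1980.
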